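\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\SCe}{\mathsf{SC}^{*}}
\newcommand{\SCo}{\widetilde{\mathsf{SC}}}
\newcommand{\PoA}{\mathsf{PoA}}

\title{Phase Transitions in Routing Games with Proportional Demand:\\
A Proof by Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

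\begin{document}
\maketitle

\begin{abstract}
We consider nonatomic multi-commodity routing games in which all demands
are scaled by a common factor. A theorem of Cominetti, Dose, and Scarsini
states that, when the set of shortest paths expands or contracts, the
equilibrium social cost and the price of anarchy have their larger
one-sided derivative on the side of the smaller set. We give a short
elementary proof that subtracts two equilibria and never differentiates a
flow. It yields weak inequalities for all nondecreasing $\mathcal C^1$
costs, including BPR costs, and strict inequalities for affine costs. The
inequality for the price of anarchy at an expansion is proved when the
optimum social cost is differentiable at the transition, as it is for
convex costs. This condition is used in the original proof but is missing
from the original statement, and a two-link example shows that it cannot
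be dropped.
\end{abstract}

\section{Introduction}\label{se:intro}

In a nonatomic routing game, a continuum of users travel through a network
whose edges become slower as their load grows. Traffic is in Wardrop
equilibrium when every user follows a shortest available path. The total
delay at equilibrium, divided by the least total delay that a planner
could achieve, is called the price of anarchy (PoA).

As the demand grows, the set of shortest paths changes at certain levels,
called breakpoints, where the graph of the PoA typically has a kink.
\citet{OCW} conjectured that the slopes of the equilibrium social cost and
of the PoA jump down when this set expands, and jump up when it contracts.
\citet{CDS}, henceforth CDS, disproved the conjecture for general demand
curves. Their main result, Theorem~4.4, concerns proportional demands. It
asserts the conjectured inequalities in weak form for $\mathcal C^1$ costs
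with strictly positive derivatives, and in strict form for nondecreasing
affine costs. This paper gives a simpler proof.

\subsection{Our Results}

The proof rests on one identity (Lemma~\ref{le:secant}). Between two
demand levels with the same shortest paths, the difference quotient of the
equilibrium cost is \emph{exactly} the effective resistance of these
paths, where the resistance of an edge is the secant slope of its cost.
Letting the two levels merge gives both the existence of the derivative
and its value. Since more paths give a smaller resistance, the weak
inequalities follow. For affine costs, the equality case of the same lemma
gives strictness.

The proof in CDS first constructs a differentiable curve of flows on each
side of the breakpoint. For this it extends the costs to negative loads,
studies relaxed optimization problems, applies the implicit function
theorem, and selects path flows with a pseudoinverse. The affine case
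further uses the piecewise affine structure of equilibria and the
uniqueness of Lagrange multipliers, obtained by convex duality. None of
these steps is needed here. Equilibria are chosen arbitrarily, and the
only fact about them that we quote is their existence.

As a consequence, the derivatives of the costs may vanish. The weak
inequalities therefore hold for Bureau of Public Roads (BPR) costs, a case
left open in CDS, Remark~4.6.

One clause of the original statement needs a correction. For nonconvex
costs the optimum social cost can have a kink of its own, and this can
reverse the inequality for the PoA at an expansion
(Example~\ref{ex:counter}). We prove that clause when the optimum social
cost is differentiable at the breakpoint, a property on which the original
proof also relies. Every other clause is proved with no added hypothesis.

\subsection{Related Work}

The equilibrium concept is due to \citet{War}, its formulation as a convex
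program to \citet{BMW}, and the PoA to \citet{KP}. The uniqueness and
continuity of equilibrium edge costs are known; see \citet{Hal} and
\citet{CDS2}. We include the standard arguments for completeness. Our
lemma on the optimum social cost is a form of the envelope theorem of
\citet{Dan}.

The quadratic program that describes the derivative, and the idea of
comparing its values on nested sets of paths, come from CDS, Lemma~5.1. In
electrical terms these are Thomson's principle and Rayleigh's monotonicity
law, and our orthogonality computation is the usual proof of the former
\citep[see][]{DS}. \citet{KW} used electrical flows to trace Wardrop
equilibria for piecewise linear costs. Our contribution is to apply the
computation to finite differences, which makes a separate regularity
theory for flows unnecessary. Secant slopes themselves are a familiar
device; for instance, \citet{LCJ} use them to compare an approximate flow
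with an equilibrium.

It is also known that equilibrium costs can be smoother than equilibrium
loads. \citet{JP} showed that the costs are directionally differentiable
even when the loads are not. \citet[Theorem~1]{WSW} proved, without
assuming positive derivatives, that the equilibrium social cost is
$\mathcal C^1$ in the interior of each region of the demand space where
some equilibrium has a prescribed support. For one commodity and affine
costs, \citet{VC} studied the slopes of the equilibrium costs and showed
that the vector of path costs has a kink at every breakpoint. Our proof of
strictness ends with an observation of the same kind.

\subsection{Organization of the paper}

Section~\ref{se:model} sets up the model. Section~\ref{se:smooth} proves
the finite-difference identity and computes the derivative of the
equilibrium social cost. Section~\ref{se:break} states the main theorem
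and gives the counterexample, and Section~\ref{se:proof} proves the
theorem. Appendix~\ref{se:opt} treats the optimum social cost, and
Appendix~\ref{se:symbols} collects the notation.

\section{Network games with proportional demand}\label{se:model}

Consider a finite directed multigraph with edge set $\cE$. Throughout the
paper, each edge $e$ has a cost $c_e\colon[0,\infty)\to[0,\infty)$ that is
\emph{nondecreasing and $\mathcal C^1$}. Each commodity $h$ in a finite
set $\cH$ has a nonempty set $\cP^h$ of admissible simple paths from its
origin to its destination. We let $\cP$ be the disjoint union of these
sets, so a path admissible for two commodities is counted twice. For
$f\in\R^{\cP}$ put
\[
(Sf)^h=\sum_{p\in\cP^h}f_p,\qquad (\Delta f)_e=\sum_{p\ni e}f_p .
\]
Fix $r\in\R_+^{\cH}$. The demand at level $t>0$ is $tr$, and a flow $f$ is
\emph{feasible} at level $t$ if $f\ge0$ and $Sf=tr$. It induces the load
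$x=\Delta f$, the path costs $c_p(x)=\sum_{e\in p}c_e(x_e)$, and the
social cost $\sum_e x_ec_e(x_e)$.

\subsection{Equilibria and their efficiency}

A feasible flow $f$ with load $x$ is a \emph{Wardrop equilibrium} if
\begin{equation}\label{eq:wardrop}
f_p\,\bigl(c_p(x)-c_q(x)\bigr)\le0
\qquad\text{for all }h\in\cH\text{ and }p,q\in\cP^h .
\end{equation}
Equilibria exist, because every feasible flow that minimizes
$\sum_e\int_0^{x_e}c_e$ is one \citep{BMW}.

By \eqref{eq:wardrop}, an equilibrium load $x$ minimizes
$z\mapsto\sum_e c_e(x_e)z_e$ over the feasible loads. Two equilibrium
loads $x,z$ at the same level therefore satisfy
\[
\sum_{e}\bigl(c_e(x_e)-c_e(z_e)\bigr)(x_e-z_e)\le0 .
\]
Each term is nonnegative, so each term vanishes, and $c_e(x_e)=c_e(z_e)$
for all $e$.

For every $t>0$ choose an equilibrium $f(t)$, with load $x(t)$. No
regularity is required of this choice. By the previous paragraph, the
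costs
\[
\tau_e(t)=c_e(x_e(t)),\qquad
c_p^*(t)=\sum_{e\in p}\tau_e(t),\qquad
\lambda^h(t)=\min_{p\in\cP^h}c_p^*(t),\qquad
\Lambda(t)=\sum_{h}r^h\lambda^h(t)
\]
do not depend on it. The \emph{equilibrium social cost} is
$\SCe(t)=t\Lambda(t)$.

\begin{definition}
A \emph{regime} is a set $\cR\subset\cP$ that meets every $\cP^h$. The
\emph{active regime} at level $t$ is
$\widehat\cP(t)=\bigcup_h\{p\in\cP^h: c_p^*(t)=\lambda^h(t)\}$.
\end{definition}

Let $\cX$ be the compact set of feasible loads at level $1$. The feasible
loads at level $t$ form the set $t\cX$, so the \emph{optimum social cost}
is
\begin{equation}\label{eq:opt}
\SCo(t)=\min_{z\in\cX}F(t,z),\qquad
F(t,z)=\sum_e tz_e\,c_e(tz_e).
\end{equation}
The \emph{price of anarchy} $\PoA(t)=\SCe(t)/\SCo(t)$ is defined whenever
$\SCo(t)>0$.

\section{Continuity and smoothness of the social costs}\label{se:smooth}

For a regime $\cR$, consider the loads of the signed flows that carry the
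demand $r$ on $\cR$:
\[
\cU_{\cR}=\bigl\{\Delta y: y\in\R^{\cP},\ Sy=r,\
y_p=0\text{ for }p\notin\cR\bigr\}\neq\varnothing .
\]
Given $d\in\R_+^{\cE}$, define the \emph{energy} of a load $v$ and the
\emph{resistance} of $\cR$ by
\begin{equation}\label{eq:rho}
Q_d(v)=\sum_e d_ev_e^2,\qquad
\rho_{\cR}(d)=\inf_{v\in\cU_{\cR}}Q_d(v).
\end{equation}
Finally, write $\sigma_e(t)=c_e'(x_e(t))$.

\begin{theorem}\label{th:derivative}
Let the costs be nondecreasing and $\mathcal C^1$, and let the demand be
$tr$. If $\widehat\cP(t)=\cR$ on an open interval $I\subset(0,\infty)$,
then $\SCe$ is $\mathcal C^1$ on $I$, with
\begin{equation}\label{eq:derivative}
(\SCe)'(t)=\Lambda(t)+t\,\rho_{\cR}(\sigma(t)).
\end{equation}
\end{theorem}

The first lemma below is the finite-difference form of this formula. The
second allows us to pass to the limit.

\begin{lemma}\label{le:secant}
Let $s\ne t$ have the same active regime $\cR$. Put
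$u=(x(s)-x(t))/(s-t)$, and let $d\in\R_+^{\cE}$ satisfy
$\tau_e(s)-\tau_e(t)=d_e\,(x_e(s)-x_e(t))$ for all $e$. Then
$u\in\cU_{\cR}$, and
\begin{gather}
Q_d(v)-Q_d(u)=Q_d(v-u)\quad\text{for all }v\in\cU_{\cR},
\label{eq:pythagoras}\\
\frac{\Lambda(s)-\Lambda(t)}{s-t}=Q_d(u)=\rho_{\cR}(d).
\label{eq:secant}
\end{gather}
\end{lemma}

\begin{proof}
The signed flow $(f(s)-f(t))/(s-t)$ carries the demand $r$ and vanishes
outside $\cR$, so $u\in\cU_{\cR}$. Take any $v=\Delta y\in\cU_{\cR}$, with
$y$ as in the definition of $\cU_{\cR}$. At level $t$ every path in
$\cR\cap\cP^h$ costs $\lambda^h(t)$, and hence
\[
\sum_e\tau_e(t)v_e=\sum_{p\in\cR}y_p\,c_p^*(t)
=\sum_h r^h\lambda^h(t)=\Lambda(t).
\]
The same holds at level $s$. Subtracting and dividing by $s-t$, we get
\[
\sum_e d_eu_ev_e=\frac{\Lambda(s)-\Lambda(t)}{s-t}
\qquad\text{for all }v\in\cU_{\cR}.
\]
The choice $v=u$ shows that this common value is $Q_d(u)$. Expanding the
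square then gives $Q_d(v-u)=Q_d(v)-2Q_d(u)+Q_d(u)$, which is
\eqref{eq:pythagoras}. Since $Q_d\ge0$, it follows that $u$ attains the
infimum in \eqref{eq:rho}.
\end{proof}

\begin{lemma}\label{le:continuity}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $s_n\to t>0$, and let $\xi_n$ lie in the closed interval with
endpoints $x_e(s_n)$ and $x_e(t)$. Then $\tau_e(s_n)\to\tau_e(t)$ and
$c_e'(\xi_n)\to\sigma_e(t)$. In particular $\tau$, $\Lambda$, and $\sigma$
are continuous on $(0,\infty)$.
\item For every regime $\cR$, the function $\rho_{\cR}$ is continuous on
$\R_+^{\cE}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The flows $f(s_n)$ are bounded. Feasibility and \eqref{eq:wardrop}
pass to the limit, so every cluster point is an equilibrium at level $t$
and has edge costs $\tau(t)$. Thus $\tau_e(s_n)\to\tau_e(t)$, and by
monotonicity $c_e(\xi_n)\to\tau_e(t)$. Every cluster point $\xi$ of the
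bounded sequence $(\xi_n)$ therefore satisfies $c_e(\xi)=c_e(x_e(t))$.
Either $\xi=x_e(t)$, or $c_e$ is constant between these two points and
$c_e'$ vanishes at both. In both cases $c_e'(\xi)=\sigma_e(t)$, so
$c_e'(\xi_n)\to\sigma_e(t)$.

(b) Let $d^n\to d$ in $\R_+^{\cE}$. An infimum of linear functions is
upper semicontinuous, so $\limsup_n\rho_{\cR}(d^n)\le\rho_{\cR}(d)$. If
$0<\alpha<1$, then for large $n$ we have $d^n_e\ge\alpha d_e$ for all $e$,
trivially so when $d_e=0$. Hence
$\rho_{\cR}(d^n)\ge\alpha\rho_{\cR}(d)$ for large $n$, and we let
$\alpha\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:derivative}]
Let $s\ne t$ be in $I$. By the mean value theorem, Lemma~\ref{le:secant}
applies with $d_e=c_e'(\xi_e)$ for some $\xi_e$ in the closed interval
with endpoints $x_e(s)$ and $x_e(t)$. As $s\to t$,
Lemma~\ref{le:continuity} gives $d\to\sigma(t)$ and
$\rho_{\cR}(d)\to\rho_{\cR}(\sigma(t))$. So \eqref{eq:secant} yields
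$\Lambda'(t)=\rho_{\cR}(\sigma(t))$, which is continuous in $t$. It
remains to differentiate $\SCe(t)=t\Lambda(t)$.
\end{proof}

To handle the PoA we also need the derivatives of its denominator. As in
CDS, $g'(t^-)$ and $g'(t^+)$ denote the limits of $g'(s)$ as $s\uparrow t$
and as $s\downarrow t$. If $g$ is only locally Lipschitz, and hence
differentiable almost everywhere, the limits are taken over the points
where $g'$ exists. Let $Z(t)$ be the set of minimizers in \eqref{eq:opt}.
The following standard lemma is proved in Appendix~\ref{se:opt}.

\begin{lemma}\label{le:optimum}
The function $\SCo$ is locally Lipschitz on $(0,\infty)$, and for all
$t>0$
\begin{equation}\label{eq:danskin}
\SCo'(t^-)=\max_{z\in Z(t)}\partial_tF(t,z)\ \ge\
\min_{z\in Z(t)}\partial_tF(t,z)=\SCo'(t^+).
\end{equation}
These two numbers are also the left and right derivatives of $\SCo$ at
$t$. If all the maps $x\mapsto xc_e(x)$ are convex, then $\SCo$ is
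$\mathcal C^1$.
\end{lemma}

\section{Behavior at breakpoints}\label{se:break}

\begin{definition}
A level $\bar t$ is a \emph{breakpoint} if, for some
$\varepsilon\in(0,\bar t)$, the active regime has a constant value $\cR^-$
on $I^-=(\bar t-\varepsilon,\bar t)$ and a different constant value
$\cR^+$ on $I^+=(\bar t,\bar t+\varepsilon)$.
\end{definition}

\begin{theorem}\label{th:main}
Let the costs be nondecreasing and $\mathcal C^1$, let the demand be $tr$,
and let $\bar t$ be a breakpoint. In the assertions about $\PoA$, suppose
that $\PoA(\bar t)$ is defined. Then the limits $(\SCe)'(\bar t^\pm)$ and
$\PoA'(\bar t^\pm)$ exist, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\cR^-\subset\cR^+$, then
$(\SCe)'(\bar t^-)\ge(\SCe)'(\bar t^+)$. If moreover $\SCo$ is
differentiable at $\bar t$, as it is when all the maps $x\mapsto xc_e(x)$
are convex, then $\PoA'(\bar t^-)\ge\PoA'(\bar t^+)$.
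\item If $\cR^-\supset\cR^+$, then
$(\SCe)'(\bar t^-)\le(\SCe)'(\bar t^+)$ and
$\PoA'(\bar t^-)\le\PoA'(\bar t^+)$.
\item If the costs are affine, then $\SCo$ is differentiable at $\bar t$,
and the inequalities in \textup{(a)} and \textup{(b)} are strict.
\end{enumerate}
\end{theorem}

\begin{remark}\label{re:defined}
The PoA is automatically defined at a breakpoint if each cost is strictly
increasing or constant, as in both cases treated by CDS. Indeed, if
$\SCo(\bar t)=0$, then an optimum flow loads only edges whose cost is
identically zero. All its positive multiples are then equilibria with edge
costs $c_e(0)$, so the active regime never changes.
\end{remark}

\begin{remark}
BPR costs have the form $c_e(x)=b_e+a_ex^{\beta_e}$ with $a_e,b_e\ge0$ and
$\beta_e\ge1$. They are $\mathcal C^1$, they are strictly increasing or
constant, and $xc_e(x)$ is convex. Hence all the weak inequalities of
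Theorem~\ref{th:main} hold for them.
\end{remark}

Theorem~\ref{th:main} contains every assertion of CDS, Theorem~4.4, except
one: part~(i) of that theorem states the PoA inequality in (a) with no
condition on $\SCo$. Its proof obtains the differentiability of $\SCo$
from their Lemma~3.4, which assumes that the maps $x\mapsto xc_e(x)$ are
convex. If that assumption is read into the statement, then
Theorem~\ref{th:main} contains all of it. Otherwise the remaining
assertion is false, as the next example shows. The conjecture of
\citet{OCW} assumes convex costs, so the example does not bear on it.

\begin{example}\label{ex:counter}
Take one commodity with $r=1$ and two parallel links with costs
\[
c_1(x)=x^3-16x^2+88x,\qquad c_2(x)=168+6x .
\]
Both derivatives are strictly positive, since
$c_1'(x)=3(x-16/3)^2+8/3$. As $c_1(6)=168=c_2(0)$, the level $\bar t=6$ is
a breakpoint with $\cR^-=\{1\}\subset\cR^+=\{1,2\}$. Here
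$\sigma(6)=(4,6)$, so the two resistances are $4$ and $12/5$, and
\eqref{eq:derivative} gives
\[
(\SCe)'(6^-)=192,\qquad(\SCe)'(6^+)=\frac{912}{5}.
\]
At level $6$, the social cost of the load $(x,6-x)$ is
\[
xc_1(x)+(6-x)c_2(6-x)=(x-3)^2(x-5)^2+999 .
\]
Thus $\SCo(6)=999$ and $\PoA(6)=1008/999=112/111$. The optimum loads are
$(3,3)$ and $(5,1)$. The marginal costs $c_e(x_e)+x_ec_e'(x_e)$ of both
links equal $204$ at the first and $180$ at the second. By
\eqref{eq:danskin}, $\SCo'(6^-)=204$ and $\SCo'(6^+)=180$. Therefore
\[
\PoA'(6^-)=\frac1{999}\Bigl(192-\frac{112}{111}\cdot204\Bigr)<0<
\frac1{999}\Bigl(\frac{912}{5}-\frac{112}{111}\cdot180\Bigr)=\PoA'(6^+).
\]
The active regime expands, yet the derivative of the PoA jumps up.
\end{example}

\section{Proof of Theorem~\ref{th:main}}\label{se:proof}

Write $J(g)=g'(\bar t^-)-g'(\bar t^+)$.

\begin{proof}[Proof of Theorem~\ref{th:main}\,\textup{(a)} and \textup{(b)}]
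Apply Theorem~\ref{th:derivative} on $I^-$ and on $I^+$. By
Lemma~\ref{le:continuity}, the limits $(\SCe)'(\bar t^\pm)$ exist and
\begin{equation}\label{eq:jump}
J(\SCe)=\bar t\,\bigl(\rho_{\cR^-}(\sigma(\bar t))
-\rho_{\cR^+}(\sigma(\bar t))\bigr).
\end{equation}
Enlarging $\cR$ enlarges $\cU_{\cR}$, and so cannot increase $\rho_{\cR}$.
This proves both inequalities for $\SCe$.

Near $\bar t$ we have $\SCe\ge\SCo>0$. Hence, at levels $t\ne\bar t$ close
to $\bar t$, the PoA is differentiable exactly where $\SCo$ is. By the
quotient rule and Lemma~\ref{le:optimum}, the limits $\PoA'(\bar t^\pm)$
exist and
\begin{equation}\label{eq:jumpPoA}
\SCo(\bar t)\,J(\PoA)=J(\SCe)-\PoA(\bar t)\,J(\SCo).
\end{equation}
By the same lemma, $J(\SCo)\ge0$, with equality when $\SCo$ is
differentiable at $\bar t$. The inequality completes the proof of (b), and
the equality completes the proof of (a).
\end{proof}

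\begin{proof}[Proof of Theorem~\ref{th:main}\,\textup{(c)}]
Let $c_e(x)=a_ex+b_e$ with $a_e\ge0$. Then $\sigma\equiv a$, and
Lemma~\ref{le:secant} applies with $d=a$. The maps $x\mapsto xc_e(x)$ are
convex, so $\SCo$ is $\mathcal C^1$. By \eqref{eq:jump} and
\eqref{eq:jumpPoA}, it suffices to show that
$\rho_{\cR^-}(a)\ne\rho_{\cR^+}(a)$. We treat the case
$\cR^-\subset\cR^+$; for the other case, exchange the superscripts $-$ and
$+$.

Suppose that the two resistances are equal. Let $u^-$ be the difference
quotient of $x(\cdot)$ between any two distinct points of $I^-$, and
define $u^+$ likewise on $I^+$. Since
$u^-\in\cU_{\cR^-}\subset\cU_{\cR^+}$, Lemma~\ref{le:secant} gives
\[
Q_a(u^--u^+)=Q_a(u^-)-Q_a(u^+)=\rho_{\cR^-}(a)-\rho_{\cR^+}(a)=0 .
\]
Hence $a_eu_e^-=a_eu_e^+$ for all $e$. These numbers are the corresponding
difference quotients of $\tau_e$. The points were arbitrary, so $\tau_e$
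is affine with the same slope on $I^-$ and on $I^+$. Being continuous, it
is affine on all of $(\bar t-\varepsilon,\bar t+\varepsilon)$.

Now take $p\in\cR^+\setminus\cR^-$ and a path $q\in\cR^-$ of the same
commodity. The function $c_p^*-c_q^*$ is affine on
$(\bar t-\varepsilon,\bar t+\varepsilon)$, zero on $I^+$, and positive on
$I^-$. This is impossible.
\end{proof}

\appendix

\section{The optimum social cost}\label{se:opt}

\begin{proof}[Proof of Lemma~\ref{le:optimum}]
Both $F$ and $\partial_tF$ are jointly continuous and $\cX$ is compact, so
$\SCo$ is locally Lipschitz.

Let $s_n\downarrow t$ and $z_n\in Z(s_n)$. After passing to a subsequence,
$z_n\to\bar z$, and $\bar z\in Z(t)$ by continuity. For every $z\in Z(t)$,
\[
F(s_n,z_n)-F(t,z_n)\le\SCo(s_n)-\SCo(t)\le F(s_n,z)-F(t,z).
\]
Divide by $s_n-t$. By the mean value theorem, the outer terms tend to
$\partial_tF(t,\bar z)$ and $\partial_tF(t,z)$. Hence
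$\partial_tF(t,\bar z)$ equals $m=\min_{z\in Z(t)}\partial_tF(t,z)$, and
the choice $z=\bar z$ shows that the middle term tends to $m$. If $\SCo$
is differentiable at the points $s_n$, then also
$\SCo'(s_n)=\partial_tF(s_n,z_n)\to m$, because $F(\cdot,z_n)-\SCo$ has a
minimum at $s_n$. Since $m$ does not depend on the subsequence, it is both
the right derivative at $t$ and the limit $\SCo'(t^+)$. For
$s_n\uparrow t$ the division reverses the inequalities, and we obtain the
maximum instead.

If the maps $x\mapsto xc_e(x)$ are convex, then so is $\SCo$, because a
convex combination of feasible flows is feasible at the corresponding
combination of levels. Its left derivative is then at most its right
derivative. So equality holds in \eqref{eq:danskin} for all $t>0$, and
$\SCo$ is $\mathcal C^1$.
\end{proof}

\section{List of symbols}\label{se:symbols}

\begin{tabular}{@{}p{.2\textwidth}p{.75\textwidth}@{}}
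$c_e$, $c_p^*(t)$ & cost function of edge $e$; equilibrium cost of path $p$\\
$\cE$, $\cH$, $\cP$ & sets of edges, commodities, and admissible paths\\
$f(t)$, $x(t)$ & chosen equilibrium flow at demand $tr$, and its load\\
$F$, $\cX$, $Z(t)$ & objective, feasible set, and minimizers in \eqref{eq:opt}\\
$I^\pm$, $\cR^\pm$ & intervals beside the breakpoint, and their active regimes\\
$J(g)$ & $g'(\bar t^-)-g'(\bar t^+)$\\
$\widehat\cP(t)$ & active regime\\
$Q_d$, $\rho_{\cR}$ & energy and resistance, see \eqref{eq:rho}\\
$S$, $\Delta$ & maps from flows to demands and to loads\\
$\SCe$, $\SCo$, $\PoA$ & equilibrium and optimum social costs, and their ratio\\
$\cU_{\cR}$ & loads of signed flows of demand $r$ supported in $\cR$\\
$\lambda^h$, $\Lambda$ & equilibrium cost of commodity $h$; $\sum_h r^h\lambda^h$\\
$\tau_e$, $\sigma_e$ & value and slope of $c_e$ at equilibrium
\end{tabular}

\begin{thebibliography}{99}

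\bibitem[Beckmann et~al.(1956)]{BMW}
Beckmann, M., McGuire, C.~B., and Winsten, C.~B. (1956).
\emph{Studies in the Economics of Transportation}.
Yale University Press.

\bibitem[Cominetti et~al.(2024a)]{CDS}
Cominetti, R., Dose, V., and Scarsini, M. (2024a).
Phase transitions of the price-of-anarchy function in multi-commodity
routing games. \emph{Transportation Research Part B}, 182:102922.
Statement numbers refer to arXiv:2305.03459.

\bibitem[Cominetti et~al.(2024b)]{CDS2}
Cominetti, R., Dose, V., and Scarsini, M. (2024b).
The price of anarchy in routing games as a function of the demand.
\emph{Mathematical Programming}, 203:531--558.

\bibitem[Danskin(1967)]{Dan}
Danskin, J.~M. (1967).
\emph{The Theory of Max-Min and its Application to Weapons Allocation
Problems}. Springer.

\bibitem[Doyle and Snell(1984)]{DS}
Doyle, P.~G. and Snell, J.~L. (1984).
\emph{Random Walks and Electric Networks}.
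Mathematical Association of America.

\bibitem[Hall(1978)]{Hal}
Hall, M.~A. (1978).
Properties of the equilibrium state in transportation networks.
\emph{Transportation Science}, 12:208--216.

\bibitem[Josefsson and Patriksson(2007)]{JP}
Josefsson, M. and Patriksson, M. (2007).
Sensitivity analysis of separable traffic equilibrium equilibria with
application to bilevel optimization in network design.
\emph{Transportation Research Part B}, 41:4--31.

\bibitem[Klimm and Warode(2019)]{KW}
Klimm, M. and Warode, P. (2019).
Computing all Wardrop equilibria parametrized by the flow demand.
In \emph{Proceedings of SODA 2019}. arXiv:1805.12383.

\bibitem[Koutsoupias and Papadimitriou(1999)]{KP}
Koutsoupias, E. and Papadimitriou, C. (1999).
Worst-case equilibria.
In \emph{Proceedings of STACS 1999}, pages 404--413.

\bibitem[Li et~al.(2026)]{LCJ}
Li, Y., Chen, S., and Jin, Y. (2026).
Certified benefit intervals for network changes under user equilibrium.
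arXiv:2611.36458.

\bibitem[O'Hare et~al.(2016)]{OCW}
O'Hare, S.~J., Connors, R.~D., and Watling, D.~P. (2016).
Mechanisms that govern how the price of anarchy varies with travel demand.
\emph{Transportation Research Part B}, 84:55--80.

\bibitem[Verbree and Cherukuri(2023)]{VC}
Verbree, J. and Cherukuri, A. (2023).
Wardrop equilibrium and Braess's paradox for varying demand.
arXiv:2310.04256.

\bibitem[Wang et~al.(2026)]{WSW}
Wang, J., Shao, H., and Wu, T. (2026).
Regularity of the price of anarchy in routing games over the multivariate
demand space. arXiv:2610.16185.

\bibitem[Wardrop(1952)]{War}
Wardrop, J.~G. (1952).
Some theoretical aspects of road traffic research.
\emph{Proceedings of the Institution of Civil Engineers, Part II},
1:325--362.

\end{thebibliography}

\end{document}
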